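# The Doubling Dimension of Halfspaces over Discrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Li and Long showed that halfspaces in $\mathbf{R}^n$ have no distribution-free bound on their doubling dimension, while halfspaces through the origin have doubling dimension $O(n)$ under the uniform distribution on the ball. We ask what becomes of these two facts when the features are Boolean, or integers of bounded size. Both change, and we find the tight bounds that replace them.

Over $\{0,\dots,N\}^n$, the largest $\epsilon$-doubling dimension that any distribution can produce is $\Theta(n\log\min\{nN,1/\epsilon\})$. For inputs with at most $s\ge3$ nonzero features, $nN$ becomes $sN$. Under the uniform distribution on the Boolean cube, the $\epsilon$-doubling dimension is $\Theta(n\log\min\{n,\log(1/\epsilon)\})$, and it is $\frac n2\log\log\frac1\epsilon\pm O(n)$ when $\log(1/\epsilon)\le n^{1/4}$.

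As consequences, we determine up to constant factors the distribution-free sample complexity of the worst consistent hypothesis finder over these domains, and the optimal sample complexity of learning with label noise, both distribution-free and under the uniform distribution.

*Key words:* PAC learning, doubling dimension, halfspaces, Chow parameters, coin weighing, local complexity.

## 1. Introduction

Given a distribution $D$, let the distance $\rho_D(f,g)$ between two classifiers be the probability that they disagree. The $\epsilon$-doubling dimension $d_\epsilon(F,D)$ of a class $F$ is the logarithm of the number of balls of radius $\alpha/2$ needed to cover a ball of radius $\alpha$, in the worst case over balls with $\alpha>\epsilon$. Bshouty, Li and Long [5] bounded the sample complexity of learning in terms of this quantity, and proved two results about its value for halfspaces. For halfspaces through the origin and the uniform distribution on the ball in $\mathbf{R}^n$, it is $O(n)$. For general halfspaces and the worst distribution, it is

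$$\Theta\left(n\log\frac1\epsilon\right),\tag{1}$$

which is as large as the VC-dimension allows.

The distribution behind (1) places about $1/\epsilon$ points on each of several circles, so it needs more and more numerical precision as $\epsilon$ shrinks. This paper is about what happens when that precision is not available. The basic case is the Boolean cube. There, the general bounds in terms of the VC-dimension and the star number [15, 14] place the doubling dimension between $\Omega(n)$ and $O(n\min\{n,\log(1/\epsilon)\})$. We know of no better upper bound, even for the uniform distribution.

We show that if the inputs are vectors in $\{0,\dots,N\}^n$ with at most $s\geq 3$ nonzero entries, then the worst case over $D$ of the $\epsilon$-doubling dimension of halfspaces is

$$\Theta\left(n\log\min\left\{sN,\frac1\epsilon\right\}\right).\tag{2}$$

Nothing is assumed about the weights or the margin. So Boolean features can be as bad as real ones while $\epsilon\ge1/n$, and beyond that point the dimension stays at $\Theta(n\log n)$.

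We then show that under the uniform distribution on $\{-1,1\}^n$, the $\epsilon$-doubling dimension is

$$\Theta\left(n\log\min\left\{n,\log\frac1\epsilon\right\}\right).\tag{3}$$

When $\log(1/\epsilon)\le n^{1/4}$ we also find the leading constant, which is $1/2$. The same holds for halfspaces through the origin, so the $O(n)$ bound for the ball fails for the cube.

These results have consequences for learning. Over the domains in (2), every algorithm that outputs a halfspace consistent with the data learns, under every distribution, from

$$O\left(\frac n\epsilon\log\min\left\{sN,\frac1\epsilon\right\}+\frac1\epsilon\log\frac1\delta\right)\tag{4}$$

examples, and for constant $\delta$ some such algorithm needs this many. The classical bound [4] has $\log(1/\epsilon)$ as the logarithmic factor, and for real features that factor is necessary [25, 17]. Without noise, algorithms that take majority votes avoid the logarithm altogether [13]. With a constant rate of label noise, we show that minimizing the training error still achieves (4), and that no algorithm does better. Under the uniform distribution on the cube, the optimal sample complexity with such noise is

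$$\Theta\left(\frac n\epsilon\log\log\frac1\epsilon\right)\tag{5}$$

for constant $\delta$ and $\epsilon\ge2^{-cn}$.

The upper bound in (2) has a short proof. It combines Chow's theorem [8] with Dudley's method of sampling to bound packings [10], which also underlies the shallow packing lemmas [11, 18]. The lower bound simulates the circles of [5] with Boolean features, using a cancellation idea from the coin-weighing designs of Lindström [19] and Cantor and Mills [6]. For (3) we use a volume argument, as [5] does for the ball, but we measure volume in the space of Chow parameters instead of the space of weights. The argument is in the spirit of cap coverings [2], and it uses a theorem of De, Diakonikolas, Feldman and Servedio [9].

Similar quantities have appeared in other problems. Kane, Lovett, Moran and Zhang [16] bounded the inference dimension of halfspaces on a grid by $O(n\log(nN))$. The largest number of facets of a 0/1-polytope is $2^{\Theta(n\log n)}$ [3, 12, 7]. For Gaussian data, a factor $\frac12\log\log(1/\epsilon)$ is implicit in the capacity of the negative perceptron, found by Montanari, Zhong and Zhou [21] in the limit where first $n\to\infty$ and then $\epsilon\to0$. For halfspaces through the origin under isotropic log-concave distributions, no such factor arises [1].

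## 2. Preliminaries

We write $\log$ for the base 2 logarithm and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The absolute constants $n_0$ and $\epsilon_0$ are taken sufficiently large and sufficiently small, respectively.

### 2.1. Halfspaces and learning

For $x\in\mathbf{R}^n$, let $\tilde x=(1,x)\in\mathbf{R}^\nu$, where $\nu=n+1$. For a finite $X\subseteq\mathbf{R}^n$, the class $H(X)$ of *halfspaces* consists of the functions $g:X\to\{0,1\}$ for which there is a $w\in\mathbf{R}^\nu$ such that $g(x)=1$ exactly when $w\cdot\tilde x>0$. As $X$ is finite, $w$ can always be chosen with $w\cdot\tilde x\neq0$ on $X$. We identify a classifier with the set on which it is 1, and write $\mathbf 0$ for the empty halfspace. The VC-dimension of $H(X)$ is at most $\nu$.

A learner receives $m$ independent draws from $D$, labeled by a target $f$ in a known class. It *learns* if, for every target, its output $h$ satisfies $\rho_D(f,h)\le\epsilon$ with probability at least $1-\delta$. We assume $\delta\le1/2$. Under *bounded noise*, the label of each example $x$ is flipped independently with some probability $\eta(x)\le1/4$. An *empirical risk minimizer* outputs a member of the class with the fewest training errors. When there is no noise, it is called a *consistent hypothesis finder*.

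For a class of VC-dimension $v$ and $\epsilon\le 1/2$, every empirical risk minimizer learns under bounded noise from

$$O\left(\frac v\epsilon\log\frac1\epsilon+\frac1\epsilon\log\frac1\delta\right)\tag{6}$$

examples [4, 20].

### 2.2. Packings and the doubling dimension

Fix a class $F$ and a distribution $D$. For $f\in F$, let $B(f,\alpha)=\{g\in F:\rho_D(f,g)\le\alpha\}$. An *$\alpha$-packing* is a set whose pairwise distances exceed $\alpha$, and $\mathcal M(\alpha;B)$ is the size of the largest one in $B$. Following [5], $d_\epsilon=d_\epsilon(F,D)$ is the least $d$ such that every ball of radius $\alpha>\epsilon$ can be covered by at most $2^d$ balls of radius $\alpha/2$. The *doubling dimension* is $d_0$.

**Lemma 1.** *(a) $d_\epsilon\le\sup_{\alpha>\epsilon,\,f\in F}\log\mathcal M(\alpha/2;B(f,\alpha))$.*

*(b) If $j\ge1$ is an integer and $\alpha>2^{j-1}\epsilon$, then $B(f,\alpha)$ can be covered by $2^{jd_\epsilon}$ balls of radius $2^{-j}\alpha$, and $\mathcal M(2^{1-j}\alpha;B(f,\alpha))\le2^{jd_\epsilon}$.*

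**Proof:** A maximal packing is a cover, which gives (a). For (b), apply the definition $j$ times, and note that each resulting ball contains at most one member of the packing. □

**Lemma 2 ([15]).** *If $F$ has VC-dimension at most $v$ and $0<\alpha\le1$, then $\mathcal M(\alpha;F)\le e(v+1)(2e/\alpha)^v$.*

### 2.3. Probability on the cube

Let $Q_n=\{-1,1\}^n$, and let $U$ be the uniform distribution on it. The *Chow vector* of $\phi:Q_n\to\mathbf{R}$ is $\chi(\phi)=\mathbf E_{x\sim U}[\phi(x)\tilde x]$. Multiplying $\tilde x$ by an independent random sign makes it uniform on $Q_\nu$. So, for events that are invariant under negation, $\tilde x$ behaves like a uniform point of $Q_\nu$.

The next lemma is the standard level-1 inequality (see [22]).

**Lemma 3.** *If $|\phi|\le1$ and $\mathbf E_U|\phi|\le a$, where $0<a\le1$, then $\|\chi(\phi)\|\le2a\sqrt{2\ln(2/a)}$.*

**Proof:** Let $u$ be a unit vector and $z=\sqrt{2\ln(2/a)}\ge1$. By Hoeffding's inequality,

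$$u\cdot\chi(\phi)\le az+\int_z^\infty\mathbf{Pr}[|u\cdot\tilde x|>y]\,dy\le az+\frac2ze^{-z^2/2}\le2az.\qquad\square$$

Say that the $i$th term of a sequence $y_1,y_2,\ldots\in\mathbf{R}^p$ is *good* if its distance from the linear span of $y_1,\dots,y_{i-1}$ is at least $\frac12\sqrt{p-i+1}$.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\beta\le1$, $k=\lceil C_0\log(4/\beta)\rceil$ and $i\le p-k$. For any fixed $y_1,\dots,y_{i-1}$, a uniformly random $y_i\in Q_p$ fails to be good with probability at most $\beta/2$. The same holds if $p=\nu$ and $y_i=\tilde x$ with $x\sim U$.*

**Proof:** If $V$ is a subspace of codimension $q$ and $y$ is uniform on $Q_p$, then $\mathbf{Pr}[|\mathrm{dist}(y,V)-\sqrt q|>z]\le2e^{-cz^2}$ for all $z\ge 0$ [23, Corollary 3.1]. Here $q\ge p-i+1>k$, and we take $z=\sqrt q/2$. □

## 3. An upper bound for all distributions

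In this section $X$ is a subset of $\mathbf{Z}^n$ with $\|x\|_1\le L$ for all $x\in X$, where $L\ge1$. We first count the labelings of a sample that are close to a given one. The bound does not depend on the size of the sample.

**Lemma 5.** *Let $x_1,\dots,x_m\in X$, $f\in H(X)$ and $k\ge0$. At most $(401L)^\nu e^{k/100}$ of the labelings of $x_1,\dots,x_m$ by halfspaces differ from the labeling by $f$ in at most $k$ positions.*

**Proof:** For $g\in H(X)$, let $z(g)=\sum_i(g(x_i)-f(x_i))\tilde x_i\in\mathbf{Z}^\nu$. Chow's argument [8] shows that $z(g)$ determines the labeling. Indeed, suppose $z(g)=z(h)$, and let $w$ represent $g$ with $w\cdot\tilde x\ne0$ on $X$. Then

$$\sum_i(g(x_i)-h(x_i))(w\cdot\tilde x_i)=0.$$

Each term is nonnegative, and it is positive if $g(x_i)\ne h(x_i)$. So $g$ and $h$ agree on the sample.

If $g$ differs from $f$ in at most $k$ positions, then $\|z(g)\|_1\le2kL$. For any $a>0$, the number of such integer vectors is at most

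$$\sum_{z\in\mathbf{Z}^\nu}e^{a(2kL-\|z\|_1)}=e^{2akL}\left(1+\frac2{e^a-1}\right)^\nu\le e^{2akL}\left(1+\frac2a\right)^\nu.$$

Take $a=1/(200L)$. □

**Theorem 6.** *For every distribution $D$ on $X$, every $f\in H(X)$ and every $\alpha>0$,*

$$\log\mathcal M(\alpha/2;B(f,\alpha))=O(n\log(2L)).$$

*Hence $d_0(F,D)=O(n\log(2L))$ for every $F\subseteq H(X)$.*

**Proof:** Let $G\subseteq B(f,\alpha)$ be an $\alpha/2$-packing of size $M\ge2$, so that $\alpha<2$. Draw $m=\lceil(4/\alpha)\ln(2M)\rceil$ points from $D$.

The probability that some two members of $G$ agree on all of the points is at most $(M^2/2)e^{-\alpha m/2}\le1/8$. By Markov's inequality, each member of $G$ differs from $f$ in more than $4\alpha m$ positions with probability at most $1/4$. So more than half of the members do so with probability at most $1/2$.

Fix a sample for which neither event occurs. Since $\alpha m\le4\ln(2M)+2$, Lemma 5 gives

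$$M/2\le(401L)^\nu e^{4\alpha m/100}\le(401L)^\nu e^{0.08}(2M)^{0.16}.$$

Solving for $M$ proves the first claim. The second follows from Lemma 1(a). □

For example, the linear orders on $n$ items are halfspaces over $\{e_i-e_j:i\ne j\}$, where $L=2$. They therefore have doubling dimension $O(n)$ under every distribution on pairs of items.

## 4. A matching lower bound

For $3\le s\le n$ and $N\ge1$, let $X(n,s,N)$ be the set of vectors in $\{0,\dots,N\}^n$ with at most $s$ nonzero entries.

An *$(r,K)$-array* is a family of points $x_{i,j}$, with rows $1\le i\le r$ and columns $1\le j\le K$, that has the following property. For every $\sigma\in\{0,\dots,K\}^r$ there is a linear form $\lambda_\sigma$ with

$$\lambda_\sigma(x_{i,j})>0\ \text{ if }j=\sigma_i,\qquad\lambda_\sigma(x_{i,j})<0\ \text{ otherwise.}$$

The points of an array are necessarily distinct and nonzero. Deleting rows or columns leaves an array. Arrays with $K$ columns that use disjoint sets of coordinates can be stacked into a single array, by adding their linear forms.

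The circles in [5, 17] play the role of rows. An integer version of a row is

$$(1,j,j^2),\qquad j=1,\dots,K,\tag{7}$$

because $\frac12-(j-\sigma)^2$ is a linear form in these coordinates. Writing (7) in binary would spend about $\log K$ Boolean features on each row, and this would cancel the factor $\log K$ that we want to gain. The next lemma spends six features per row, by letting all of the rows share them.

**Lemma 7.** *If $\ell\ge2$ and $K^2\le2^{\ell/2-1}$, then $\{0,1\}^{3\cdot2^\ell}$ contains a $(2^{\ell-1},K)$-array.*

**Proof:** Index the rows by the sets $S\subseteq\{1,\dots,\ell\}$ with $|S|\ge\ell/2$. There are at least $2^{\ell-1}$ of them. Each has $2^{|S|-1}\ge K^2$ subsets of even size. For each $a\in\{1,\dots,K^2\}$, fix a family $\mathcal A(S,a)$ of exactly $a$ such subsets.

Index the coordinates by the pairs $(T,b)$ with $T\subseteq\{1,\dots,\ell\}$ and $b\in\{0,1,2\}$, and define

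$$x_{S,j}(T,b)=1\iff T\cap S\in\mathcal A(S,j^b).$$

For each row index $R$, consider the linear forms

$$\Lambda_{R,b}(x)=\sum_{T\subseteq R}(-1)^{|T|}x(T,b).$$

By construction, $\Lambda_{S,b}(x_{S,j})=j^b$. If $R\not\subseteq S$, then $\Lambda_{R,b}(x_{S,j})=0$. To see this, fix an element of $R\setminus S$. Adding it to $T$, or removing it from $T$, reverses the sign of the term without changing $T\cap S$.

Given $\sigma$ and a number $z>0$, let

$$\lambda_\sigma=\sum_Rz^{|R|}\left(\left(\tfrac12-\sigma_R^2\right)\Lambda_{R,0}+2\sigma_R\Lambda_{R,1}-\Lambda_{R,2}\right).$$

Only the rows $R\subseteq S$ contribute to $\lambda_\sigma(x_{S,j})$. This value is therefore a polynomial in $z$ of degree $|S|$, with leading coefficient $\frac12-(j-\sigma_S)^2$. For large enough $z$, all of the signs are as required. □

**Lemma 8.** *$X(n,s,N)$ contains an $(r,K)$-array with $r\ge n/12$ and $K\ge c(sN)^{1/6}$.*

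**Proof:** Stacking $\lfloor n/3\rfloor$ copies of (7) gives an array with $K=\lfloor\sqrt N\rfloor$. This suffices if $s<12$.

If $s\ge12$, let $\ell$ be the largest integer with $3\cdot2^\ell\le s$. Stacking $\lfloor n/(3\cdot2^\ell)\rfloor$ copies of the array of Lemma 7 gives $r\ge n/12$ and $K=\lfloor2^{\ell/4-1/2}\rfloor\ge cs^{1/4}$. Use the better of the two arrays, noting that $\max\{s^{1/4},N^{1/2}\}\ge(sN)^{1/6}$. □

**Theorem 9.** *Let $X=X(n,s,N)$, $0<\epsilon\le1/20$, and $\Delta=n\log\min\{sN,1/\epsilon\}$. Then*

- *there are a distribution $D$ on $X$ and a $2\epsilon$-packing $G\subseteq B(\mathbf0,20\epsilon)$ with $\log|G|\ge c\Delta$;*
- $\sup_Dd_\epsilon(H(X),D)=\Theta(\Delta)$;
- $\sup_Dd_0(H(X),D)=\Theta(n\log(sN))$.

**Proof:** Let $\alpha=20\epsilon$. Take the array of Lemma 8, and if it has more than $\lfloor1/\alpha\rfloor$ columns, keep only that many. The result is an $(r,K)$-array with

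$$K+1\ge\max\left\{2,\ c\min\{sN,1/\epsilon\}^{1/6}\right\},$$

so $r\log(K+1)\ge c\Delta$. Let $D$ give probability $\alpha/r$ to each point of the array, and the remaining probability $1-\alpha K$ to the origin. Each halfspace $g_\sigma=\{x:\lambda_\sigma(x)>0\}$ lies in $B(\mathbf0,\alpha)$.

The binary entropy of $1/10$ is less than $0.47$. So a Hamming ball of radius $r/10$ in $\{0,\dots,K\}^r$ has at most $2^{0.47r}K^{r/10}\le(K+1)^{0.6r}$ elements. Choosing greedily, we find at least $(K+1)^{0.4r}$ words $\sigma$, any two of which differ in more than $r/10$ positions. Each such position contributes at least $\alpha/r$ to the distance between the corresponding halfspaces. These halfspaces therefore form an $\alpha/10$-packing, which proves the first item.

Lemma 1(b) with $j=5$ now gives $5d_\epsilon\ge\log|G|\ge c\Delta$. The matching upper bound follows from Theorem 6 with $L=sN$, together with Lemmas 1(a) and 2. The last item follows from Theorem 6 and the case $\epsilon=1/(20sN)$. □

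## 5. The uniform distribution on the cube

Write $H_n=H(Q_n)$. In this section all distances are taken with respect to $U$.

**Theorem 10.** *For $n\ge n_0$ and $0\le\epsilon\le\epsilon_0$,*

$$d_\epsilon(H_n,U)=\Theta\left(n\log\min\left\{n,\log\frac1\epsilon\right\}\right).$$

*If also $\log(1/\epsilon)\le n^{1/4}$, then*

$$d_\epsilon(H_n,U)=\frac n2\log\log\frac1\epsilon\pm O(n).$$

Regarding the constant coordinate of $\tilde x$ as one more variable identifies $H_n$ isometrically with the halfspaces over $Q_{n+1}$ whose boundaries pass through the origin and miss the cube. So the theorem applies to that class as well.

### 5.1. An upper bound using volumes of zonotopes

We will attach a convex body to each member of a packing, by letting its values vary freely on the points nearest its boundary and recording the resulting Chow vectors. These bodies are disjoint, and they lie in a small ball.

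The points nearest the boundary may lie in a proper subspace, in which case the body has no volume. However, it can be thin in only $O(\log(1/\alpha))$ directions, where $\alpha$ is the scale of the packing. The following result leaves enough room between the bodies to thicken them.

**Lemma 11 ([9, Theorem 2]).** *For every $g\in H_n$ and $0<\beta<1/2$, there is a halfspace $\{x:v\cdot x\ge\theta\}$ within distance $\beta$ of $g$ such that $v\in\mathbf{Z}^n$ and $\|v\|^2\le n\,2^{C\log^3(1/\beta)}$.*

**Proposition 12.** *Let $0<\alpha\le1/4$ and $t=\log(1/\alpha)$. For every $f\in H_n$,*

$$\log\mathcal M(\alpha/2;B(f,\alpha))\le\frac n2\log t+O(n+t^4).$$

**Proof:** Let $\beta$ be the power of two with $\alpha/40<\beta\le\alpha/20$, and let $k=\lceil C_0\log(4/\beta)\rceil=O(t)$. If $k>n$, then $n=O(t)$, and Theorem 6 gives the claim. So assume that $k\le n$. Then $\beta2^n$ is a positive integer.

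Let $G\subseteq B(f,\alpha)$ be an $\alpha/2$-packing. For each $g\in G$, let $g^*$ be the approximation given by Lemma 11. We may take its threshold $\theta$ to be half an odd integer, with $|\theta|\le\|v\|_1+1/2$. Then $w_g=2(-\theta,v)$ represents $g^*$, and

$$|w_g\cdot\tilde x|\ge1\ \text{ for all }x\in Q_n,\qquad\|w_g\|\le W:=n2^{Ct^3}.$$

Let $S_g$ consist of the $\beta2^n$ points with the smallest values of $|w_g\cdot\tilde x|$, with ties broken arbitrarily. Let $\tau_g\ge1$ be the largest of these values. Define

$$\Phi_g=\{\phi:Q_n\to[0,1]\ :\ \phi=g^*\text{ outside }S_g\},\qquad Z_g=\chi(\Phi_g)+[0,\gamma]^\nu,$$

where $\gamma=\alpha/(8\nu W)$.

*First, the sets $Z_g$ are disjoint.* Let $g$ and $h$ be distinct members of $G$, and let $\phi\in\Phi_g$ and $\psi\in\Phi_h$. Consider the product $(\phi(x)-\psi(x))(w_g\cdot\tilde x)$.

- On $S_g$ it is at least $-\tau_g$.
- Outside $S_g$ it is nonnegative, because there $\phi=g^*$.
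- At the points outside $S_g\cup S_h$ where $g^*\ne h^*$, it is at least $\tau_g$. These points have probability at least $\alpha/2-4\beta$.

Taking expectations,

$$w_g\cdot(\chi(\phi)-\chi(\psi))\ge\tau_g(\alpha/2-5\beta)\ge\alpha/4.$$

Thus $\|\chi(\phi)-\chi(\psi)\|\ge\alpha/(4W)$, which exceeds the diameter of $[0,\gamma]^\nu$.

*Next, they lie in a small ball.* If $\phi\in\Phi_g$, then $\mathbf E|\phi-f|\le\alpha+2\beta\le2\alpha$. By Lemma 3, $\|\chi(\phi)-\chi(f)\|\le5\alpha\sqrt t$. So every $Z_g$ lies in the Euclidean ball of radius $6\alpha\sqrt t$ around $\chi(f)$. The volume of this ball is at most

$$\left(6\alpha\sqrt{2\pi et/\nu}\right)^\nu.\tag{8}$$

*Finally, each of them is large.* The set $Z_g$ is a translate of the sum of the segments $[0,2^{-n}\tilde x]$ for $x\in S_g$ and $[0,\gamma e_i]$ for $1\le i\le\nu$. The volume of a sum of segments $[0,u_j]$ in $\mathbf{R}^\nu$ is the sum of $|\det|$ over all choices of $\nu$ of the vectors $u_j$ [24].

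Let $r=\nu-k$, and keep only the choices with $r$ vectors of the first kind and $k$ of the second. Let $Y$ be the $\nu\times r$ matrix with columns $\tilde x_1,\dots,\tilde x_r$, where the $x_i$ are independent and uniform on $S_g$. Writing $Y_J$ for its submatrix with row set $J$, we get

$$\mathrm{vol}(Z_g)\ge\gamma^k\frac{\beta^r}{r!}\,\mathbf E\sum_{|J|=r}|\det Y_J|\ge\gamma^k\frac{\beta^r}{r!}\,\mathbf E\sqrt{\det Y^TY},$$

where the second step uses the Cauchy–Binet formula.

Now $\sqrt{\det Y^TY}$ is the product of the distances from each column to the span of the earlier columns. Since $U(S_g)=\beta$, Lemma 4 shows that each column is good with conditional probability at least $1/2$. Hence

$$\mathbf E\sqrt{\det Y^TY}\ge4^{-r}\sqrt{\nu!/k!}\ge4^{-r}\sqrt{r!},$$

and so

$$\mathrm{vol}(Z_g)\ge\gamma^k\left(\frac\beta{4\sqrt\nu}\right)^{\nu-k}.\tag{9}$$

Dividing (8) by (9) gives $|G|\le(C\sqrt t)^\nu(\nu W)^k$. Since $k\log(\nu W)=O(t\log\nu+t^4)=O(n+t^4)$, the proposition follows. □

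### 5.2. A lower bound using random halfspaces

We will cover a ball around $\mathbf 0$ and ask how likely a random halfspace is to fall in any one part of the cover. At a suitable scale, most points of the halfspace lie in a thin slab. A fixed set that approximates the halfspace must have many points in that slab, and this places nearly $n$ constraints on the normal vector.

Let $c_1=1/(10C_0)$.

**Proposition 13.** *Let $t$ be an integer with $2\le t\le c_1n$, and let $\alpha=2^{-t}$. If $M$ balls of radius $\alpha/2$ cover $B(\mathbf0,\alpha)$, then*

$$\log M\ge\frac{n-5C_0t}2\log t-O(n).$$

**Proof:** Let $p=n-t$, $k=\lceil C_0(t+4)\rceil$ and $r=p-k$. Then $r\ge n-5C_0t\ge n/2$, and $p\ge k\ge t+2$. Write the points of $Q_n$ as $(y,z)$, with $y\in Q_p$ and $z\in Q_t$.

Let $w\in\mathbf{R}^p$ have independent Gaussian coordinates with mean 0 and variance $1/p$. Almost surely, the numbers $w\cdot y$ for $y\in Q_p$ are distinct. Let $\theta_j$ be the $2^{p-j}$th largest of them, so that $0\le\theta_1\le\theta_2\le\cdots$.

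We first find the slab. With probability at least $3/4$ we have $\|w\|\le2$. In that case Hoeffding's inequality gives $2^{-j}\le e^{-\theta_j^2/8}$, so $\theta_j\le3\sqrt j$, and

$$\sum_{j=1}^t(\theta_{j+2}-\theta_j)\le\theta_{t+1}+\theta_{t+2}\le9\sqrt t.$$

Thus $\theta_{j+2}-\theta_j\le9/\sqrt t$ for some $j\le t$. For this $j$ and some integer $a$ with $0\le a\le3t$,

$$[\theta_j,\theta_{j+2}]\subseteq I:=\left[\frac a{\sqrt t},\frac{a+10}{\sqrt t}\right].\tag{10}$$

There are at most $4t^2$ pairs $(j,a)$. Fix one for which the set $\mathcal W$ of vectors $w$ satisfying (10) has probability at least $1/(6t^2)$.

For $w\in\mathcal W$, let

$$g_w=\{(y,z):w\cdot y\ge\theta_j\text{ and }z_1=\dots=z_{t-j}=1\}.$$

This is a halfspace, as one sees by giving $z_1,\dots,z_{t-j}$ large weights. It has probability exactly $\alpha$, and at least three quarters of its points satisfy $w\cdot y\in I$.

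Fix any $A\subseteq Q_n$, and let $\mathcal W_A=\{w\in\mathcal W:\rho_U(g_w,A)\le\alpha/2\}$. We claim that

$$\mathbf{Pr}[w\in\mathcal W_A]\le(96/\sqrt t)^re^{p/2}.\tag{11}$$

We may assume that $\mathcal W_A$ is nonempty, so that $\alpha/2\le U(A)\le3\alpha/2$. Draw $r$ points uniformly from $A$, independently of each other and of $w$, and let $y_1,\dots,y_r$ be their components in $Q_p$. Let $E$ be the event that every $y_i$ is good and satisfies $w\cdot y_i\in I$. We estimate $\mathbf{Pr}[E]$ in two ways.

Fix $w\in\mathcal W_A$. The points of $A$ with $w\cdot y\in I$ have $U$-probability at least $3\alpha/4-\alpha/2=\alpha/4$. By Lemma 4 with $\beta=\alpha/4$, at each step the points whose component $y$ would not be good have $U$-probability at most $\alpha/8$. So each step succeeds with conditional probability at least $(\alpha/8)/(3\alpha/2)=1/12$, and

$$\mathbf{Pr}[E]\ge12^{-r}\,\mathbf{Pr}[w\in\mathcal W_A].$$

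Now fix instead a sequence $y_1,\dots,y_r$ whose terms are all good. Given $w\cdot y_1,\dots,w\cdot y_{i-1}$, the variable $w\cdot y_i$ is Gaussian with standard deviation at least $\frac12\sqrt{(p-i+1)/p}$. Since $I$ has length $10/\sqrt t$,

$$\mathbf{Pr}[E]\le\prod_{i=1}^r\frac8{\sqrt t}\sqrt{\frac p{p-i+1}}\le\left(\frac8{\sqrt t}\right)^r\sqrt{\frac{p^p}{p!}}\le\left(\frac8{\sqrt t}\right)^re^{p/2}.$$

The two estimates give (11).

As $A$ ranges over the centers of the $M$ balls, the sets $\mathcal W_A$ cover $\mathcal W$. Therefore $M\ge(\sqrt t/96)^re^{-p/2}/(6t^2)$. □

**Proof of Theorem 10:** If $\log(1/\epsilon)\le n^{1/4}$, apply Lemma 1(a), using Proposition 12 for radii $\alpha\le1/4$ and Lemma 2 for larger radii. This gives $d_\epsilon\le\frac n2\log\log\frac1\epsilon+O(n)$. If $\log(1/\epsilon)>n^{1/4}$, the required upper bound is $O(n\log n)$, which is given by Theorem 6.

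For the lower bounds, apply Proposition 13 with $t=\min\{\lceil\log(1/\epsilon)\rceil-1,\lfloor c_1n\rfloor\}$, so that $2^{-t}>\epsilon$. It gives $d_\epsilon\ge\frac n4\log t-O(n)$. This is $\Omega(n\log t)$, because the choice of $n_0$ and $\epsilon_0$ makes $t$ large. When $\log(1/\epsilon)\le n^{1/4}$, we have $t\log t=O(n)$ and $\log t\ge\log\log(1/\epsilon)-1$, and the sharper bound follows. □

## 6. Bounds on the sample complexity

Lemma 5 can take the place of the Sauer–Shelah lemma in the usual symmetrization argument.

**Theorem 14.** *Let $X\subseteq\mathbf{Z}^n$ satisfy $\|x\|_1\le L$ for all $x\in X$, where $L\ge1$, and let $F\subseteq H(X)$. Under every distribution on $X$, and with bounded noise, every empirical risk minimizer for $F$ learns from*

$$O\left(\frac n\epsilon\log(2L)+\frac1\epsilon\log\frac1\delta\right)$$

*examples.*

**Proof:** Let $f$ be the target, and let $Y_g$ be the number of training errors of $g$ minus that of $f$. Let $P$ be the probability that $Y_g\le0$ for some $g$ with $\rho_D(f,g)>\epsilon$.

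Draw a second sample of $m\ge8/\epsilon$ points. Given such a $g$, a Chernoff bound shows that it differs from $f$ on at least $\epsilon m/2$ of the new points with probability at least $1/2$. So $P$ is at most twice the probability that $Y_g\le0$ for some $g$ that differs from $f$ in at least $\epsilon m/2$ of the $2m$ positions.

Pair the $i$th points of the two samples, and condition on the unordered pairs. Independent fair coins now decide which point of each pair is used for training, and then the noise is drawn. Fix a labeling $g$ that differs from $f$ in exactly $k$ positions. Then $\mathbf{Pr}[Y_g\le0]\le\mathbf E[3^{-Y_g/2}]$, and this expectation is a product over the pairs. A training point on which $g\ne f$ contributes

$$\frac{1-\eta(x)}{\sqrt3}+\eta(x)\sqrt3\le b:=\frac{\sqrt3}2.$$

So a pair with one disagreement contributes at most $\mu=(1+b)/2$, and a pair with two contributes at most $b\le\mu^2$. Thus $\mathbf{Pr}[Y_g\le0]\le\mu^k\le e^{-0.06k}$. By Lemma 5,

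$$P\le2\sum_{k\ge\epsilon m/2}(401L)^\nu e^{-0.05k}\le42(401L)^\nu e^{-\epsilon m/40},$$

which is at most $\delta$ for the stated number of examples. □

Together with (6), this proves (4). For linear orders it shows that, under any distribution on pairs, every order consistent with $O((n+\log(1/\delta))/\epsilon)$ random comparisons has error at most $\epsilon$, with probability at least $1-\delta$.

For the uniform distribution we use the following lemma. Part (a) is the argument of Kupavskii and Zhivotovskiy [18], and part (b) adapts the proof of [5, Theorem 5] to noise.

**Lemma 15.** *Let $F$ be a finite class with VC-dimension $v$, and let $d=d_{\epsilon/8}(F,D)$.*

*(a) Without noise, every consistent hypothesis finder learns from $O((d+v+\log(1/\delta))/\epsilon)$ examples.*

*(b) With bounded noise, some algorithm that knows $D$ learns from $O((d+\log(1/\delta))/\epsilon)$ examples.*

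**Proof:** See Appendix A. □

By Theorem 10, for $H_n$ and $U$ both bounds are $O((n\log\log(1/\epsilon)+\log(1/\delta))/\epsilon)$. It remains to prove the lower bounds.

**Theorem 16.** *Let $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $\delta=1/4$. Let $X$, $\Delta$ and $D$ be as in Theorem 9 and its proof.*

*(a) With noise rate $1/4$, every algorithm needs $\Omega(\Delta/\epsilon)$ examples to learn $H(X)$ under $D$.*

*(b) Without noise, some consistent hypothesis finder needs $\Omega(\Delta/\epsilon)$ examples to learn $H(X)$ under $D$.*

*(c) If $\epsilon\ge2^{-c_1n}$, then with noise rate $1/4$, every algorithm needs $\Omega(\frac n\epsilon\log\log\frac1\epsilon)$ examples to learn $H_n$ under $U$.*

**Proof:** Suppose that $G\subseteq B(\mathbf0,20\epsilon)$ is a $2\epsilon$-packing, and choose the target $g$ uniformly from $G$. A successful learner identifies $g$ with probability at least $3/4$. The Kullback–Leibler divergence of a noisy example with target $g$ from one with target $\mathbf0$ is $\rho_D(g,\mathbf0)\cdot\frac12\log3\le20\epsilon$ bits. So the sample carries at most $20\epsilon m$ bits of information about $g$, and Fano's inequality gives

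$$\tfrac34\log|G|\le20\epsilon m+1.$$

For (a), use the packing of Theorem 9. For (c), choose an integer $t$ such that $\alpha=2^{-t}$ lies in $[4\epsilon,8\epsilon)$, and let $G$ be a maximal $\alpha/2$-packing of $B(\mathbf0,\alpha)$. It is also an $\alpha/2$-cover, so Proposition 13 gives $\log|G|=\Omega(n\log\log(1/\epsilon))$.

For (b) we use the coupon-collecting argument of [25, 17]. Let the target be $\mathbf0$. Consider the finder that outputs $g_\sigma$, where $\sigma$ selects an unseen point from each row of the array that has one, and is 0 in the other rows. With $\alpha=20\epsilon$, suppose that $m\le r\ln(K+1)/(2\alpha)$. Each point of the array is then unseen with probability

$$(1-\alpha/r)^m\ge e^{-2\alpha m/r}\ge\frac1{K+1}.$$

The number $V$ of unseen points in a given row has $\mathbf EV\ge1/2$. Since $1-2\alpha/r\le(1-\alpha/r)^2$, it also has $\mathbf EV^2\le\mathbf EV+(\mathbf EV)^2$. Hence $\mathbf{Pr}[V>0]\ge(\mathbf EV)^2/\mathbf EV^2\ge1/3$.

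The fraction of rows with an unseen point therefore exceeds $1/20$ with probability at least $1/3-1/20>1/4$. When it does, the error of the output exceeds $\alpha/20=\epsilon$. □

## 7. Conclusion

The unbounded doubling dimension of halfspaces depends on unbounded precision. Over $X(n,s,N)$, the worst-case dimension stops growing, up to a constant factor, once $1/\epsilon$ passes $sN$. Under the uniform distribution on the cube it grows much more slowly, but at exponentially small scales it too reaches order $n\log n$.

We have found the leading constant only for the uniform distribution, and only for $\log(1/\epsilon)\le n^{1/4}$. A better bound in Lemma 11 would extend this range.

Our lower bound for learning under the uniform distribution uses noise. We have not shown that some consistent hypothesis finder needs the factor $\log\log(1/\epsilon)$ on noise-free uniform examples, although the Gaussian result of [21] suggests that one does.

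## A. Proof of Lemma 15

Let $f$ be the target. For $i\ge0$, let $\alpha_i=2^i\epsilon$ and $F_i=\{h\in F:\alpha_i<\rho_D(f,h)\le2\alpha_i\}$.

(a) By Lemma 1(b), $F_i$ can be covered by $2^{3d}$ balls of radius $\alpha_i/4$. Let $g$ be the center of one that meets $F_i$, and let $E=\{x:g(x)\ne f(x)\}$. Then $3\alpha_i/4\le D(E)\le9\alpha_i/4$. Every $h\in F_i$ in this ball errs on a part of $E$ whose probability exceeds $3\alpha_i/4\ge D(E)/3$.

Except with probability $e^{-c\alpha_im}$, at least $3\alpha_im/8$ examples fall in $E$. Given their number, they are independent draws from $D$ conditioned on $E$. By (6), applied with error $1/3$, the probability that some such $h$ is consistent with them is at most $e^{Cv-c\alpha_im}$. So the total probability of failure is at most

$$\sum_{i\ge0}2^{3d+1}e^{Cv-c2^i\epsilon m},$$

which is at most $\delta$ for the stated number of examples.

(b) Let $G$ be a maximal $\epsilon/4$-packing of $F$, and output a member of $G$ with the fewest training errors. Some $g_0\in G$ is within $\epsilon/4$ of $f$.

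Let $g\in G\cap F_i$ and $\rho=\rho_D(f,g)$. On one noisy example, the loss of $g$ minus the loss of $g_0$ lies in $[-1,1]$. Its mean is at least $\rho/2-\epsilon/4\ge\rho/4$, and its second moment is at most $2\rho$. By Bernstein's inequality, $g$ makes no more training errors than $g_0$ with probability at most $e^{-c\alpha_im}$.

Lemma 1(b) with $j=i+4$ gives $|G\cap F_i|\le2^{(i+4)d}$. So the probability of failure is at most

$$\sum_{i\ge0}2^{(i+4)d}e^{-c2^i\epsilon m},$$

which is again at most $\delta$ for the stated number of examples. □
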